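\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}

\begin{document}

\title{An elementary proof that every trajectory converges in the Weisbuch-Kirman-Herreiner model with homogeneous buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a recent paper, Ellouze and Fernandez consider the Weisbuch-Kirman-Herreiner model for buyers' preferences in fish markets. For a homogeneous population of buyers, they use Hirsch's theory of cooperative systems to show that almost every trajectory converges to a stationary point. We give a one-page proof of their theorem. It holds for any number of sellers and all positive parameters, and it yields convergence for every initial condition. A weighted potential shows that the accumulation points of a trajectory are stationary, and a reduction to scalar equations shows that there are at most countably many stationary points. The intermediate value theorem then gives convergence. Neither the theory of monotone systems nor a gradient inequality is needed.
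\end{abstract}

\section{Introduction and definitions}
Weisbuch, Kirman and Herreiner \cite{WKH00} proposed a model, motivated by the Marseille fish market, in which buyers gradually come to prefer the sellers with whom they have traded profitably. When all buyers are alike, the model becomes a system of differential equations with one variable per seller. The main theorem of Ellouze and Fernandez \cite[Theorem 2.1]{EF25} asserts that the solutions of this system are global and bounded, and that almost all of them converge to a stationary point.

Their proof first shows that the ordering of the preferences is eventually constant, and then that the differences of preferences end up in one of finitely many regions. In each region, the differences obey a cooperative and irreducible system, to which Hirsch's theorem on almost everywhere convergence \cite{H85} is applied. Finally, the exceptional null sets are pulled back along the flow and lifted to the original variables.

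The purpose of this note is to replace these steps by two short lemmas, which leave no exceptional set. After recalling the model, we state the theorem in Section \ref{S-RESULT} and relate the argument to earlier work. The complete proof is in Section \ref{S-ANALYSIS}, and a few comments close the paper.

\paragraph{Definition of the dynamics.}
Consider a market with $N\geq 2$ sellers, labelled by $[N]=\{1,\dots,N\}$, and let $J_i$ be the buyers' preference for seller $i$. The vector $\mathbf J=(J_1,\dots,J_N)\in\R^N$ evolves according to
\begin{equation}
\dot J_i=F_i(\mathbf J):=-\gamma J_i+a_i\frac{e^{J_i}}{Z(\mathbf J)},\ \forall i\in[N],\quad\text{where}\quad Z(\mathbf J)=\sum_{j=1}^N e^{J_j}.
\label{DYN}
\end{equation}
Here $\gamma>0$ is the friction coefficient and $a_i>0$ is the attractiveness of seller $i$. A stationary point is a zero of $F=(F_1,\dots,F_N)$.

\section{Convergence of all trajectories}\label{S-RESULT}
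The following statement is the main theorem of \cite{EF25}, with ``every'' in place of ``almost every'' in the second part.

\begin{Thm}
Let $N\geq 2$ and $\gamma,a_1,\dots,a_N>0$ be arbitrary.

\noindent
(i) Each $\mathbf J^0\in\R^N$ is the initial value of exactly one solution $t\mapsto\mathbf J(t)$ of \eqref{DYN}. This solution exists and is bounded on $[0,+\infty)$.

\noindent
(ii) For every $\mathbf J^0\in\R^N$, the limit $\lim_{t\to+\infty}\mathbf J(t)$ exists and is a stationary point.
\label{MAIN}
\end{Thm}

The proof starts from the potential that is used in \cite{EF25} for the case of equal $a_i$. As noted there, the Jacobian matrix of $F$ is not symmetric when the $a_i$ differ, so $F$ is not a gradient for the Euclidean metric. However, the field with components $F_i/a_i$ is always a gradient, and this is enough to obtain a Lyapunov function.

Lyapunov functions of this kind are well known in other settings.
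\begin{itemize}
\item In the variables $x_i=\gamma J_i/a_i$, and up to a rescaling of time, the restriction of \eqref{DYN} to the probability simplex is the logit dynamics of a potential game. Hofbauer and Sandholm \cite{HS07} give an entropic Lyapunov function for such dynamics. Bena\"{\i}m \cite[Theorem 5.16 and Example 5.17]{B14} proves that all trajectories in the simplex converge, by means of the \L ojasiewicz gradient inequality.
\item In the variables $\gamma J_i/\sqrt{a_i}$, our Lyapunov function is, up to constants, the energy of a modern Hopfield network \cite{R21} with orthogonal patterns. There too, convergence to a single point is obtained from the \L ojasiewicz inequality; see \cite[Theorem 3.4]{V26} for discrete time.
\end{itemize}
Likewise, once the potential is known, statement {\em (ii)} could be deduced from \L ojasiewicz's theorem on analytic gradient flows \cite{L84}. That would leave the real difficulty, which is to exclude a drift along a continuum of stationary points, to a deep result on analytic functions of several variables.

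Instead, we show in a few lines that no such continuum exists, by writing the stationary points in terms of the two inverse branches of $x\mapsto xe^{-x}$. The closest precedent is the nondegeneracy condition on inverse branches that Andrews and Ball \cite{AB82} introduced to obtain convergence in viscoelasticity. Ball and \c{S}eng\"ul \cite{BS15} verify a condition of this type for analytic cubic-like nonlinearities. For the related finite-dimensional flows, Park and Pego \cite{PP23} do without it by proving a gradient inequality near curves of equilibria. A two-branch description of equilibria is also used for coordination games in \cite{DZ26}. In the present model, the required nondegeneracy is immediate, because one branch tends to $0$ and the other to $+\infty$.

\section{Analysis of the dynamics}\label{S-ANALYSIS}
We use the basic theory of differential equations with a $C^1$ right-hand side: local existence and uniqueness, continuation of bounded solutions, and continuous dependence on the initial condition. We also use two textbook facts about a real analytic function of one variable on an open interval \cite[Chapter 1]{KP02}. If its derivative does not vanish, then its inverse is analytic. If it is not identically zero, then its zeros are isolated, hence at most countable.

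\subsection{Well-posedness and a Lyapunov function}
\paragraph{Proof of statement {\em (i)}.}
Since $F$ is smooth, there is a unique maximal solution with $\mathbf J(0)=\mathbf J^0$. For $t\geq 0$ in its interval of existence, we have
\[
J_i(t)=e^{-\gamma t}J_i^0+a_i\int_0^te^{-\gamma(t-s)}\frac{e^{J_i(s)}}{Z(\mathbf J(s))}\,ds.
\]
The fraction lies in $(0,1)$, so $|J_i(t)|\leq |J_i^0|+a_i/\gamma$. The solution is therefore bounded, and hence defined for all $t\geq 0$. \qed

\medskip
The next statement is LaSalle's classical invariance argument \cite{L60}, applied to the weighted potential.

\begin{Lem}
Let $t\mapsto \mathbf J(t)$ be a solution of \eqref{DYN}. If $\mathbf J(t_n)\to\mathbf K^0$ for some sequence $t_n\to+\infty$, then $\mathbf K^0$ is a stationary point.
\label{ACCUM}
\end{Lem}
\begin{proof}
The function
\[
V(\mathbf J)=\frac{\gamma}{2}\sum_{i=1}^N\frac{J_i^2}{a_i}-\log Z(\mathbf J)
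\]
satisfies $\partial V/\partial J_i=-F_i/a_i$. Hence, along any solution,
\begin{equation}
\frac{d}{dt}V(\mathbf J(t))=-\sum_{i=1}^N\frac{F_i(\mathbf J(t))^2}{a_i}\leq 0.
\label{DISSIP}
\end{equation}
Being monotone and bounded, $V(\mathbf J(t))$ has a finite limit $\ell$. Let $t\mapsto \mathbf K(t)$ be the solution starting at $\mathbf K^0$. By continuous dependence, $V(\mathbf K(t))=\lim_n V(\mathbf J(t_n+t))=\ell$ for all $t\geq 0$. Applying \eqref{DISSIP} to $\mathbf K$ at $t=0$ gives $F(\mathbf K^0)=0$.
\end{proof}

\subsection{Counting the stationary points}
\begin{Lem}
The system \eqref{DYN} has at most countably many stationary points.
\label{COUNT}
\end{Lem}
\begin{proof}
The function $x\mapsto xe^{-x}$ maps each of the intervals $(0,1]$ and $[1,+\infty)$ bijectively onto $(0,1/e]$. Let $w_-$ and $w_+$ be the respective inverses (up to signs, the real branches of the Lambert function). They are analytic on $(0,1/e)$, because the derivative $(1-x)e^{-x}$ vanishes only at $x=1$. Moreover, $w_-(y)\to 0$ and $w_+(y)\to+\infty$ as $y\to 0^+$.

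Let $\mathbf J$ be a stationary point and put $c=1/(\gamma Z(\mathbf J))$. The equation $F_i(\mathbf J)=0$ reads $J_i=a_ic\,e^{J_i}$. Thus all $J_i$ are positive, and
\[
J_ie^{-J_i}=a_ic,\ \forall i\in[N],\qquad\text{and}\qquad\sum_{i=1}^N\frac{J_i}{a_i}=\frac1\gamma.
\]
By the first relation, we have $0<c\leq c_\ast:=1/(e\max_ia_i)$, and there is $\sigma\in\{-,+\}^N$ such that $J_i=w_{\sigma_i}(a_ic)$ for all $i$. In particular, the pair $(\sigma,c)$ determines $\mathbf J$. The second relation becomes
\begin{equation}
h_\sigma(c):=\sum_{i=1}^N\frac{w_{\sigma_i}(a_ic)}{a_i}=\frac1\gamma.
\label{SCALAR}
\end{equation}
For each of the $2^N$ choices of $\sigma$, the function $h_\sigma$ is analytic on $(0,c_\ast)$. Its limit at $0^+$ is $0$ if all signs are $-$, and $+\infty$ otherwise. In either case, it is not identically equal to $1/\gamma$. So \eqref{SCALAR} has at most countably many solutions in $(0,c_\ast)$, and hence also in $(0,c_\ast]$.
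\end{proof}

\subsection{Proof of statement {\em (ii)} of Theorem \ref{MAIN}}
Suppose that some coordinate $J_i(t)$ of a solution does not converge, and take any $x$ with
\[
\liminf_{t\to+\infty}J_i(t)<x<\limsup_{t\to+\infty}J_i(t).
\]
By the intermediate value theorem, there are times $t_n\to+\infty$ such that $J_i(t_n)=x$. Since the solution is bounded, a subsequence of $\mathbf J(t_n)$ converges. By Lemma \ref{ACCUM}, its limit is a stationary point, and the $i$-th coordinate of this point is $x$. There are uncountably many choices of $x$, which contradicts Lemma \ref{COUNT}. Hence $\mathbf J(t)$ converges, and its limit is stationary by Lemma \ref{ACCUM}. \qed

\section{Conclusion}
For homogeneous buyers, the preferences in the model of \cite{WKH00} settle down from every initial condition. The proof requires no information on the stability of the stationary points, so bifurcation values of the parameters need no special treatment. It also covers at once the cases $N\in\{2,3\}$ and $a_1=\dots=a_N$, for which convergence of all trajectories is obtained by separate arguments in \cite[Proposition 2.2 {\em (i)}]{EF25}.

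Lemma \ref{COUNT} relies on the fact that the sellers interact through the single quantity $Z(\mathbf J)$. In a model with several interacting populations of buyers, there would be one such quantity per population, and \eqref{SCALAR} would be replaced by a system of equations. The present argument does not address that case.

\end{document}
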